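# Noise Amplification and Regulator Order in Output Regulation with Many Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the internal model principle, $n$ oscillators in a stable feedback loop remove $n$ sinusoids from the regulated output. Astolfi, Praly and Marconi showed that, for a class of periodic minimum-phase nonlinear systems, harmonics can be added without raising the stabilising gain or shrinking the domain of attraction. We determine how far this uniformity extends to bounded measurement noise. We consider all linear, possibly time-varying, regulators of order $N$ acting on an integrator, which is the simplest plant of that class. We exclude high gain by a fixed bound $V$ on the noise bandwidth, and study the least peak gain from the noise to the regulated output.

For the first $n$ harmonics of a fixed period and $N=2n+p$, this gain is asymptotic to $\frac4{\pi^2}\log\frac n{1+p}$ as $n/(1+p)\to\infty$. The noise margin of their regulator therefore tends to zero. We give a regulator of order at most $3n$ whose local noise margin on the whole nonlinear class is independent of $n$.

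For $n$ independent uniform frequencies in a band $(0,W)$ the cost is much higher. When $\log n\ll\log N\ll n$, the least gain is asymptotic in probability to
$$\eta\sqrt{n/\log N},\qquad\text{where }\ \eta^2-1-2\log\eta=\pi V/W,\quad 0<\eta<1 .$$
With probability tending to one, a bounded gain requires exponentially many states. The lower bounds also apply to the small-signal gain of smooth, time-invariant, exponentially stabilising nonlinear regulators.

**Keywords:** Output regulation · Repetitive control · Harmonic rejection · Measurement noise · Fundamental limitations

## 1 Introduction

Many control systems have to suppress disturbances made of a large number of known frequencies. The classical answer is the internal model principle of Francis, Wonham and Davison [7, 10]: the regulator contains one oscillator for each frequency, and a stabiliser closes the loop. For nonlinear periodic plants the same structure removes the selected harmonics from the steady-state error [2, 11]. Accuracy is then improved by adding oscillators, so one needs to know what deteriorates as their number grows.

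Astolfi, Praly and Marconi [1] proved that, for minimum-phase systems in normal form, neither the stabilising gain nor the domain of attraction has to deteriorate. Their regulator has $2n+1$ states and blocks $n$ harmonics, and the $L_2$ norm of its steady-state error tends to zero as $n$ grows. High-gain feedback also makes the error small. The reason given in [1] for preferring oscillators is that high gain amplifies measurement noise. This advantage is examined there by simulation, while the theorems assume exact measurements.

In this work we ask whether the tolerance to bounded noise can also be uniform in $n$. We study the peak gain $\gamma$ from the noise to the error, over all linear regulators with bounded noise bandwidth, for the integrator plant. The answer depends on the order $N$ of the regulator and on the position of the frequencies.

- For $n$ consecutive harmonics, $\gamma$ is unbounded whenever $N=2n+o(n)$. We find its growth, including the leading constant. This applies to the regulator of [1] for any fixed tuning.
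- Additional states, in number proportional to $n$, remove this growth. The resulting regulator has a domain of attraction and a noise margin that are uniform in $n$ on the nonlinear class of [1].
- For most sets of $n$ frequencies in a band, polynomially many states leave $\gamma$ at least of order $\sqrt{n/\log n}$, and a bounded gain requires exponentially many. For orders between polynomial and exponential we find the exact asymptotic value of the least gain.

On the technical side, the difficulty is that the regulators of a given order do not form a convex set, so the usual duality methods for peak-gain problems do not see the order. Moreover, the map from noise to error has infinite rank, and its memory may be arbitrarily long. We use the fact that the part of this map going from the past of any instant to its future has rank at most $N+1$. This controls long lags through trace estimates, while the noise bandwidth controls short lags.

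Section 2 states the problem. Section 3 gives the results and compares them with the literature. Section 4 applies them to the regulator of [1], and Section 5 concludes. The proofs are in the Appendix.

*Notation.* Logarithms are natural. We write $\hat g(\omega)=\int g(t)e^{-i\omega t}dt$, and functions on $[0,\infty)$ are extended by zero. The symbols $\|\cdot\|_p$ and $\|\cdot\|_{\rm HS}$ denote the $L_p$ and Hilbert–Schmidt norms. For a trigonometric polynomial $P$ with real frequencies, $\mathcal M|P|=\lim_{t\to\infty}\frac1t\int_0^t|P|$.

## 2 Problem Statement

We consider the systems of [1] with a noisy measurement,
$$\dot x=f(t,x,e),\qquad \dot e=q(t,x,e)+u,\qquad y=e+v. \tag{1}$$
Here $e\in\mathbb R$ is the regulated output, $x$ is unmeasured, and the noise $v$ is bounded and measurable.

**Definition 1 (Family $\mathcal P$).** *Fix positive numbers $T,\mathbf x,\mathbf e,\mathbf b,\alpha$ and $\underline P\le\overline P$. A pair $(f,q)$ belongs to $\mathcal P$ if the following hold.*

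- *The functions $f,q$ are $C^2$ and $T$-periodic in $t$, and $f(t,0,0)=0$.*
- *On the box $|x|\le\mathbf x$, $|e|\le\mathbf e$, the function $q$ and the derivatives $q_x,q_e,f_e,f_{xx},f_{xe}$ have norm at most $\mathbf b$.*
- *Some $T$-periodic symmetric $C^1$ matrix $P_x$ satisfies $\underline PI\le P_x\le\overline PI$ and*
$$\dot P_x+P_xf_x(t,0,0)+f_x(t,0,0)^\top P_x\le-2\alpha P_x .$$

For a suitable $\mathbf b$, this family contains the plants of [1, Definitions 1 and 2]. Taking $f=-\alpha x$ and $q=d(t)$ gives the test plant
$$\dot e=d(t)+u,\qquad y=e+v. \tag{2}$$
Any limitation for (2) is thus a limitation for regulators that are robust on $\mathcal P$.

A *linear regulator of order $N$* is a system
$$\dot z=A(t)z+B(t)y,\qquad u=C(t)z+D(t)y,\qquad z\in\mathbb R^N, \tag{3}$$
with real, measurable, locally bounded coefficients.

**Definition 2 (Rejection).** *The regulator (3) rejects a finite set $\Omega\subset(0,\infty)$ if every solution of (2), (3) with $v=0$ satisfies $e(t)\to0$ whenever $d$ is a linear combination, possibly zero, of sinusoids with frequencies in $\Omega$.*

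For $d=0$ and zero initial state, variation of constants gives
$$e(t)=-\int_0^th(t,s)v(s)\,ds,\qquad h(t,s)=\sum_{k=1}^{N+1}a_k(t)b_k(s)\quad(0\le s\le t), \tag{4}$$
with locally bounded $a_k,b_k$.

**Definition 3 (Noise gain and noise bandwidth).** *The noise gain and the noise bandwidth of (3) are, respectively,*
$$\gamma=\sup_{t\ge0}\int_0^t|h(t,s)|\,ds\qquad\text{and}\qquad \sup_{t\ge0}\int_0^th(t,s)^2\,ds .$$
*We denote by $\gamma^\star(\Omega,N,V)$ the infimum of $\gamma$ over the linear regulators of order at most $N$ that reject $\Omega$ and have noise bandwidth at most $V$.*

The noise gain is the supremum of $|e|$ over all noises with $|v|\le1$. The noise bandwidth is the supremum of the variance of $e$ under unit white noise. It equals $\sigma/2$ for $u=-\sigma y$, so bounding it excludes high gain without restricting the structure of the regulator.

Definition 1 imposes no bounds outside the box. We therefore call *noise margin* the supremum of the amplitudes $a$ such that $\|v\|_\infty\le a$ keeps the solution issued from the origin in the box, for all plants in $\mathcal P$. Testing with (2) shows that
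$$\text{noise margin}\le\mathbf e/\gamma . \tag{5}$$

*Remark (Nonlinear regulators).* Let $\dot z=\varphi(z,y)$, $u=\psi(z,y)$ be $C^1$, vanish at the origin, and make the origin of (2) exponentially stable. Suppose it blocks each $\omega\in\Omega$ as in [1]: for $d=a\cos\omega t$ with $a$ small, the periodic steady-state error has no component at frequency $\omega$. This periodic solution is $C^1$ in $a$, by the implicit function theorem. Differentiating at $a=0$ shows that the linearised regulator rejects $\Omega$. Differentiating solutions on finite intervals shows that, from the origin and with $d=0$,
$$\liminf_{a\to0^+}\ a^{-1}\sup\{|e(t)|:\ t\ge0,\ \|v\|_\infty\le a\}\ \ge\ \gamma ,$$
where $\gamma$ is the gain of the linearisation. Our lower bounds thus apply to this small-signal gain, with $V$ bounding the bandwidth of the linearisation.

## 3 Main Results

### 3.1 Harmonic Frequencies

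We start with the frequencies used in [1]. Let $\hat\omega=2\pi/T$, and write the order as $2n+p$, so that $p$ counts the states in excess of $n$ oscillators.

**Theorem 1.** *Let $\Omega=\{\hat\omega,2\hat\omega,\dots,n\hat\omega\}$, let $V>0$, and let $p\ge0$ be an integer. Then $\gamma^\star=\gamma^\star(\Omega,2n+p,V)$ has the following properties.*

1) *It satisfies*
$$\gamma^\star+\frac8{\pi^2}\log\gamma^\star+2\ \ge\ \frac4{\pi^2}\log\frac n{1+p+TV}. \tag{6}$$

2) *If $p\le n$, then $\gamma^\star\le\frac4{\pi^2}\log\frac n{1+p}+c_0$, where $c_0$ is an absolute constant. Time-invariant, exponentially stabilising regulators suffice for this bound.*

For fixed $T$ and $V$, the two items give
$$\gamma^\star\sim\frac4{\pi^2}\log\frac n{1+p}\qquad\text{as }\ \frac n{1+p}\to\infty .$$
By (6), a gain bounded independently of $n$ requires $p+TV$ to grow linearly in $n$. One must either return to high gain or add a fixed proportion of states.

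### 3.2 A Regulator with a Uniform Noise Margin

The second option works on the whole nonlinear family. Fix $1\le r\le n$ and take the de la Vallée Poussin weights
$$c_\ell=\min\{1,\ (n+r-|\ell|)/r\},\qquad|\ell|<n+r .$$
For small $\varepsilon>0$, there are unique coefficients $c_\ell^\varepsilon$ such that
$$Q(s)=\sum_{|\ell|<n+r}\frac{\varepsilon c^\varepsilon_\ell}{s+\varepsilon-i\ell\hat\omega}\qquad\text{satisfies}\qquad Q(i\ell\hat\omega)=c_\ell\quad(|\ell|<n+r); \tag{7}$$
see Lemma 3. Let $Q(s)=C_0(sI-A_0)^{-1}B_0$ be a real realisation of order $2n+2r-1$ with $A_0$ Hurwitz. The regulator is
$$\dot z=A_0(z+B_0y)-B_0u,\qquad u=-\sigma y-C_0(z+B_0y). \tag{8}$$
It blocks the harmonics up to order $n$, and attenuates the next $r-1$ by decreasing amounts.

**Theorem 2.** *There are $\sigma,\rho,c_1>0$, depending only on the constants of $\mathcal P$, with the following property. Let $1\le r\le n$, let $\varepsilon$ be small enough (depending also on $n$ and $r$), and put*
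$$\bar\gamma=\frac4{\pi^2}\log\frac nr+c_1,\qquad\mathcal N=\{(x,e,z):|x|\le\rho,\ |e|\le\rho,\ z=0\}.$$
*Then (8) has noise gain at most $\bar\gamma$ and noise bandwidth at most $\sigma$. For every plant in $\mathcal P$, the closed loop (1), (8) satisfies the following.*

1) *For $v=0$, it has a locally exponentially stable $T$-periodic solution $(x_p,e_p,z_p)$ that attracts $\mathcal N$. The Fourier coefficients of $e_p$ of orders $0,\dots,n$ vanish, and*
$$\int_0^Te_p(t)^2dt\le\frac{T^3\mathbf b^2}{\pi^2(n+1)^2}.$$

2) *If $\|v\|_\infty\le\rho/\bar\gamma$, every solution starting in $\mathcal N$ is bounded, stays in the box of Definition 1, and satisfies*
$$\limsup_{t\to\infty}|e(t)-e_p(t)|\le2\bar\gamma\|v\|_\infty .$$

With $r=\lceil n/2\rceil$, the order is at most $3n$ and the noise margin is bounded below independently of $n$. For every $r$, (5) and (6) show that no linear regulator with the same bounds on order and bandwidth, rejecting the same harmonics, improves the margin by more than a constant factor. As in [1], the rate of convergence is not claimed to be uniform in $n$.

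### 3.3 Random Frequencies

The frequencies of a quasi-periodic disturbance need not be consecutive harmonics. Other placements of the oscillators are also raised in [1, Sections 4 and 5]. The next result shows that Theorem 2 has no analogue for most sets of frequencies.

Given $V,W>0$, let $\eta$ be the unique solution in $(0,1)$ of
$$\eta^2-1-2\log\eta=\pi V/W. \tag{9}$$

**Theorem 3.** *Fix $V,W,\epsilon>0$ and a sequence of positive integers $N=N(n)$. Let $\Omega$ consist of $n$ independent frequencies, uniform on $(0,W)$. With probability tending to one as $n\to\infty$, the gain $\gamma^\star=\gamma^\star(\Omega,N,V)$ has the following properties.*

1) *It satisfies*
$$\gamma^\star\ \ge\ (\eta-\epsilon)\sqrt{\frac n{\log(n^2N)}} .$$

2) *If $\log N/\log n\to\infty$ and $\log N/n\to0$, then*
$$\gamma^\star\ \le\ (\eta+\epsilon)\sqrt{\frac n{\log N}} .$$

3) *If $N\ge3^n$, then $\gamma^\star\le3$.*

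*Time-invariant, exponentially stabilising regulators suffice in items 2) and 3).*

In the range of item 2), we obtain
$$\gamma^\star\sqrt{\frac{\log N}n}\ \longrightarrow\ \eta\qquad\text{in probability.}$$
In particular, time variation brings no first-order advantage there.

Now fix a target gain $\gamma_0$ and a number $0<c<\eta^2/\gamma_0^2$. By item 1), with probability tending to one, every linear regulator that rejects $\Omega$ with bandwidth at most $V$ and gain at most $\gamma_0$ has more than $e^{cn}$ states. This holds however large the fixed bandwidth is. Item 3) shows that exponentially many states suffice for any $\gamma_0>3$.

The proof gives item 1) on an open set of frequency vectors, and hence for some commensurate ones. The obstruction therefore also occurs for periodic signals with a sparse spectrum and a long period. Items 2) and 3) concern the test plant; we do not claim that those regulators are robust on $\mathcal P$.

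### 3.4 Literature Review

To our knowledge, the dependence of the least noise gain on the regulator order has not been determined before. The closest works, and the sources of the ideas we use, are the following.

- *Harmonic regulation and repetitive control.* Periodic internal models go back at least to [13]. Nonlinear harmonic rejection is treated in [2, 3, 11], and a data-driven version in [14]. Uniformity in the number of oscillators is the contribution of [1], whose regulator has the form (8) with a different $Q$. Li and Weiss [16] study the mean-square error of an adaptive regulator under additive noise.

- *Order of regulators.* Minimal orders for exact regulation are studied in [15, 18]. The papers [3, 22] give uncertainty classes for which no finite-dimensional regulator (smooth in [3], linear and based on an internal model in [22]) is exact. Here exact rejection is possible with $2n$ states, and all further states are the cost of noise tolerance.

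- *Bounded reproducing operators.* The Lozinskii–Kharshiladze theorem gives logarithmic growth for projections onto trigonometric polynomials [8]. The norms of de la Vallée Poussin sums are due to Nikol'skii [19]. Theorem 1 is a feedback counterpart of these facts. The closest precedent for the exponential bound is the work of Figiel, Johnson and Schechtman [9], which forces exponential rank on bounded operators preserving certain $n$-dimensional subspaces; see [17] for the related uniform approximation property. Estimating a trace by rank times norm is a standard device in that area, and the scale $\sqrt{n/\log N}$ is familiar from polytopes with $N$ vertices [12]. These results involve neither causality nor bandwidth, and do not apply directly to the infinite-rank operator (4).

- *Limits of filtering and feedback.* Equation (9) comes from Bode's integral [4]. The function $\Sigma$ in Lemma 5 is the classical optimal sensitivity for a flat band-limited signal in white noise [21]. Boyd and Doyle [5] bound the peak gain from above in terms of the order and the $H_\infty$ norm. Filters reproducing sums of sinusoids with small $\ell_2$ norm and small Fourier norms are studied in [20].

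The construction for Theorem 3 uses Riesz products [23], with a truncated second-moment argument of the kind used in importance sampling [6].

## 4 Example

Fed with the noisy measurement, the regulator of [1] is
$$\dot z=\Phi z-(\Phi+\sigma I)My,\qquad u=-\sigma y+\mu M^\top N_z(z-My),\qquad z\in\mathbb R^{2n+1}.$$
Here $\Phi$ contains an integrator and oscillators at $\hat\omega,\dots,n\hat\omega$. The weight matrix $N_z>0$ satisfies $N_z\Phi+\Phi^\top N_z=0$ and $M^\top N_zM\le\overline N_z^2$, with $\overline N_z$ independent of $n$. This is (8) with
$$A_0=\Phi-\mu MM^\top N_z,\qquad B_0=-M,\qquad C_0=-\mu M^\top N_z ,$$
and $A_0$ is Hurwitz by [1, Lemma 1].

Along $\dot\zeta=A_0\zeta$ we have $\frac d{dt}\zeta^\top N_z\zeta=-\frac2\mu(C_0\zeta)^2$. Starting from $\zeta(0)=B_0$, we see that the impulse response of $Q$ has squared $L_2$ norm at most $\mu\overline N_z^2/2$. The transfer function from $v$ to $-e$ is $(\sigma+sQ)/(s+\sigma)$; see (12). Hence the noise bandwidth is at most $\sigma+\mu\overline N_z^2$ for all $n$. The good behaviour under broadband random noise observed in [1] is consistent with this bound.

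For bounded noise, Theorem 1 with $p=1$ and (5) give
$$\gamma\ge\Big(\frac4{\pi^2}-o(1)\Big)\log n,\qquad\text{noise margin}\le\Big(\frac{\pi^2}4+o(1)\Big)\frac{\mathbf e}{\log n}.$$
No fixed choice of $\sigma$, $\mu$ and summable weights avoids this. The growth is slow, and (6) is informative only for large $n$.

To see the effect of the frequencies, take $V=W/2$, the bandwidth of $u=-Wy$. Then $\eta\approx0.288$. For $n$ consecutive harmonics filling $(0,W]$, order $3n$ gives $\gamma^\star\le c_0$. For $n$ random frequencies in the same band, even order $n^{10}$ leaves $\gamma^\star\ge0.08\sqrt{n/\log n}$ with probability tending to one.

## 5 Conclusions

The uniformity proved in [1] extends to the noise bandwidth, but not to the margin against bounded noise. For linear regulators of bounded bandwidth, restoring that margin costs a linear number of additional states for consecutive harmonics, and an exponential number for most frequency sets in a band.

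Some questions remain open. For random frequencies we have not determined the exact asymptotics at polynomial or exponential order. For nonlinear regulators our bounds concern only small signals, and non-differentiable regulators are not covered.

## Appendix A. Proof of Theorem 1

### A.1 Preliminaries

**Lemma 1.** *If (3) rejects $\Omega$, then for every $\nu\in\{0\}\cup\Omega\cup(-\Omega)$,*
$$\lim_{t\to\infty}\int_0^th(t,s)e^{i\nu(t-s)}ds=1 .$$
*In particular, $\gamma\ge1$.*

*Proof.* Take $d=0$ and $v(t)=\cos(\nu t+\vartheta)$. Since $\dot y=\dot v+u$, the pair $(y,z)$ solves the noise-free closed loop with disturbance $\dot v$. Hence $y(t)=v(t)-\int_0^th(t,s)v(s)ds$ tends to zero. Combine the phases $\vartheta=0$ and $\vartheta=\pi/2$. ∎

A *rational kernel of degree $m$* is the impulse response of a real, strictly proper fraction $b(s)/a(s)$, with $a$ monic and Hurwitz of degree $m$. A sum of such kernels is a rational kernel, with degree at most the sum of the degrees.

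**Lemma 2.** *Let $h$ be a rational kernel of degree $m$ with $\hat h=1$ on $\{0\}\cup\Omega$. Some time-invariant regulator of order $m-1$ exponentially stabilises (2), rejects $\Omega$, and has noise gain $\|h\|_1$ and noise bandwidth $\|h\|_2^2$.*

*Proof.* Since $a(0)=b(0)$, we can write $a-b=s\,c(s)$ with $c$ monic of degree $m-1$. Realise $u=-(b/c)y$ in controllable canonical form. The closed loop has characteristic polynomial $sc+b=a$, and $e=(c/a)d-(b/a)v$. Finally, $c(\pm i\omega)=0$ for $\omega\in\Omega$. ∎

**Lemma 3.** *Let $\Lambda=-\Lambda\subset\mathbb R$ be finite, and let $P(t)=\sum_{\nu\in\Lambda}c_\nu e^{i\nu t}$ be real. For small $\varepsilon>0$, there are unique $c_\nu^\varepsilon$ such that*
$$k_\varepsilon(t)=\varepsilon e^{-\varepsilon t}\sum_{\nu\in\Lambda}c_\nu^\varepsilon e^{i\nu t},\qquad t\ge0,$$
*satisfies $\hat k_\varepsilon(\nu)=c_\nu$ on $\Lambda$. This is a rational kernel of degree $|\Lambda|$. As $\varepsilon\to0$,*
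$$c_\nu^\varepsilon\to c_\nu,\qquad\|k_\varepsilon\|_2\to0,\qquad\|k_\varepsilon\|_1\to\mathcal M|P| .$$

*Proof.* The interpolation matrix has entries $\varepsilon/(\varepsilon+i(\nu-\nu'))$ and tends to the identity. This gives existence, uniqueness and $c^\varepsilon_\nu\to c_\nu$. Uniqueness gives $c^\varepsilon_{-\nu}=\overline{c^\varepsilon_\nu}$, so $k_\varepsilon$ is real. We have $\|k_\varepsilon\|_2^2=O(\varepsilon)$. Up to $o(1)$, the norm $\|k_\varepsilon\|_1$ is the Abel mean of $|P|$, which tends to $\mathcal M|P|$. ∎

### A.2 Proof of Item 1)

Rescaling time preserves $\gamma$ and $TV$, so let $T=2\pi$. Fix a regulator admissible in Definition 3, with $\gamma<\infty$. Let $t_0\in2\pi\mathbb N$, and identify $I=[t_0,t_0+2\pi)$ with the circle, equipped with normalised measure. Below, $o(1)$ refers to $t_0\to\infty$.

For periodic $\chi$, define
$$(\mathcal H\chi)(t)=\int_0^th(t,s)\chi(s)\,ds,\qquad t\in I .$$
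This operator on the circle has a bounded kernel whose rows have $L_1$ norm at most $\gamma$. Split it as $\mathcal H=\mathcal H_1+\mathcal H_2$, according to whether $s<t_0$ or $s\ge t_0$. By (4) and the bandwidth bound,
$$\operatorname{rank}\mathcal H_1\le2n+p+1,\qquad\|\mathcal H_2\|_{\rm HS}^2=\int_I\int_{t_0}^th(t,s)^2\,ds\,dt\le TV .$$

Let $\Pi$ be the orthogonal projection onto the range of $\mathcal H_1$. Let $\Pi_n$ be the orthogonal projection onto the trigonometric polynomials of degree at most $n$. Lemma 1 gives $\|\mathcal H\Pi_n-\Pi_n\|_{\rm HS}=o(1)$. Since $(1-\Pi)\mathcal H=(1-\Pi)\mathcal H_2$, it follows that $\|(1-\Pi)\Pi_n\|_{\rm HS}^2\le TV+o(1)$. Therefore
$$\|(1-\Pi_n)\Pi\|_{\rm HS}^2=\operatorname{tr}\Pi-\operatorname{tr}\Pi_n+\|(1-\Pi)\Pi_n\|_{\rm HS}^2\le p+TV+o(1). \tag{10}$$

Let $D_n(t)=\sin((n+\frac12)t)/\sin(t/2)$, and put
$$\delta=\frac1{\gamma^2(1+p+TV)}\le1 .$$
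Let $\mathcal C$ be convolution on the circle with $\operatorname{sgn}(D_n)\mathbf 1_{[-\pi\delta,\pi\delta]}$. This function is bounded by one and has $L_2$ norm $\sqrt\delta$. The bound on the rows of $\mathcal H$ and Minkowski's inequality give
$$|\operatorname{tr}(\mathcal{HC})|\le\gamma,\qquad\|\mathcal C\|_{\rm HS}=\sqrt\delta,\qquad\|\mathcal{HC}\|_{\rm HS}\le\gamma\sqrt\delta .$$
Now decompose
$$\operatorname{tr}(\mathcal{HC})=\operatorname{tr}(\Pi_n\mathcal{HC})+\operatorname{tr}\big((1-\Pi_n)\Pi\,\mathcal{HC}\big)+\operatorname{tr}\big((1-\Pi_n)(1-\Pi)\mathcal H_2\mathcal C\big).$$
By (10), the second term has modulus at most $\gamma\sqrt{\delta(p+TV)}+o(1)\le1+o(1)$. The third has modulus at most $\sqrt{TV\delta}\le1$. Since $\mathcal C$ commutes with $\Pi_n$, the first equals $\operatorname{tr}(\mathcal H\Pi_n\mathcal C)=\operatorname{tr}(\Pi_n\mathcal C)+o(1)$. Letting $t_0\to\infty$, we obtain
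$$\gamma+2\ \ge\ \frac1\pi\int_0^{\pi\delta}|D_n|\ \ge\ \frac2\pi\int_0^{\pi n\delta}\frac{|\sin t|}t\,dt\ \ge\ \frac4{\pi^2}\sum_{1\le k\le n\delta}\frac1k\ \ge\ \frac4{\pi^2}\log(n\delta).$$
Substituting $\delta$ and taking the infimum over regulators gives (6). ∎

### A.3 Proof of Item 2)

For $1\le r\le n$, consider the de la Vallée Poussin kernel
$$K_{n,r}(t)=\sum_{|\ell|<n+r}c_\ell e^{i\ell t}=\frac{\sin((n+r/2)t)\,\sin(rt/2)}{r\sin^2(t/2)} .$$
Its modulus is at most $3n$ on $[0,1/n]$, and at most $\pi^2/(rt^2)$ on $[1/r,\pi]$. On $[1/n,1/r]$ it is at most $2|\sin((n+r/2)t)|/t+O(1)$. Since $|\sin|$ has mean $2/\pi$, integration gives the classical estimate
$$\mathcal M|K_{n,r}|\le\frac4{\pi^2}\log\frac nr+O(1), \tag{11}$$
with an absolute constant.

Take $r=\lfloor p/2\rfloor+1$, so that $(1+p)/2\le r\le n$. Apply Lemma 3 to $K_{n,r}(\hat\omega t)$, and then Lemma 2. The regulator has order $2n+2r-2\le2n+p$. For small $\varepsilon$, its bandwidth is at most $V$, and (11) bounds its gain. ∎

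## Appendix B. Proof of Theorem 2

### B.1 Study of the Linear Loop

With $\zeta=z+B_0e$, the loop (2), (8) becomes
$$\dot\zeta=A_0\zeta+B_0d+A_0B_0v,\qquad\dot e=-\sigma e-C_0\zeta+d-(\sigma+C_0B_0)v .$$
It is exponentially stable, and
$$e=\frac{1-Q}{s+\sigma}\,d-\frac{\sigma+sQ}{s+\sigma}\,v. \tag{12}$$
Let $k$ and $h$ be the impulse responses of these two fractions. If $z(0)=0$, then $\zeta(0)=B_0e(0)$, so the free response of $e$ is $e(0)k(t)$.

Let $k_\varepsilon$ be the impulse response of (7). Its convolution with $e^{-\sigma t}$ is
$$m_\varepsilon(t)=\varepsilon\sum_\ell c_\ell^\varepsilon\,\frac{e^{(i\ell\hat\omega-\varepsilon)t}-e^{-\sigma t}}{\sigma-\varepsilon+i\ell\hat\omega}.$$
As $\varepsilon\to0$, we have $\|m_\varepsilon\|_\infty\to0$. Arguing as in Lemma 3 and using Parseval's identity,
$$\|m_\varepsilon\|_1\to\mathcal M\Big|\sum_\ell\frac{c_\ell e^{i\ell\hat\omega t}}{\sigma+i\ell\hat\omega}\Big|\le\kappa:=\Big(\sum_{\ell\in\mathbb Z}\frac1{\sigma^2+\ell^2\hat\omega^2}\Big)^{1/2}.$$
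The number $\kappa$ is independent of $n$ and $r$, is at least $1/\sigma$, and tends to zero as $\sigma\to\infty$.

We have $k=e^{-\sigma t}-m_\varepsilon$ and $h=\sigma e^{-\sigma t}+k_\varepsilon-\sigma m_\varepsilon$. By (11), for small $\varepsilon$,
$$\|k\|_\infty\le2,\qquad\|k\|_1\le3\kappa,\qquad\|h\|_1\le1+\|k_\varepsilon\|_1+2\sigma\kappa\le\bar\gamma, \tag{13}$$
with $c_1$ depending only on $\sigma$ and $T$. By (12), also $\|h\|_2\le\sqrt{\sigma/2}+\|k_\varepsilon\|_2\le\sqrt\sigma$.

Finally, $Q(i\ell\hat\omega)=O(\varepsilon)$ uniformly for $|\ell|\ge n+r$. We may thus assume that $|1-Q(i\ell\hat\omega)|\le2$ for all integers $\ell$.

### B.2 Stability Analysis

Choose $r_x\le\mathbf x$ and $r_e\le\mathbf e$ with $\mathbf b(r_x+r_e)\le\alpha\underline P/(2\overline P)$. On the convex set $\mathcal B=\{|x|\le r_x,\ |e|\le r_e\}$ we then have
$$\dot P_x+P_xf_x+f_x^\top P_x\le-\alpha P_x .$$
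Let $(\tilde x,\tilde e)$ be the difference of two pairs that solve the $x$-equation in $\mathcal B$. Differentiating $(\tilde x^\top P_x\tilde x)^{1/2}$ gives
$$|\tilde x(t)|\le\psi(t)|\tilde x(0)|+\mathbf b\,(\psi*|\tilde e|)(t),\qquad\psi(t)=\sqrt{\overline P/\underline P}\;e^{-\alpha t/2}. \tag{14}$$
Reduce $r_e$ so that $\mathbf b\|\psi\|_1r_e\le r_x/4$, and put $\rho=\min\{r_x/(4\psi(0)),\ r_e/8\}$. Then fix $\sigma$ so large that
$$3\kappa\mathbf b\le r_e/8,\qquad3\kappa\mathbf b\,(1+\mathbf b\|\psi\|_1)\le1/2 .$$
None of these choices involves $n$ or $r$.

*Boundedness.* Take a solution starting in $\mathcal N$, with $\|v\|_\infty\le\rho/\bar\gamma$. While it remains in $\mathcal B$, comparison with the zero pair in (14) gives $|x|\le r_x/2$. Treating $q$ as the disturbance in (12) and using (13), we also get
$$|e|\le2\rho+3\kappa\mathbf b+\rho\le r_e/2 .$$
The solution therefore stays in $\frac12\mathcal B$, and $\zeta$ is bounded because $A_0$ is Hurwitz.

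*Convergence.* Consider two solutions, one with noise $v$ and one without, whose initial states are at distance $\Delta$. While both remain in $\mathcal B$, (12) and (14) give
$$|\tilde e(t)|\le Ce^{-\lambda t}\Delta+(w*|\tilde e|)(t)+\bar\gamma\|v\|_\infty,\qquad w=\mathbf b|k|+\mathbf b^2|k|*\psi. \tag{15}$$
The constants $C,\lambda>0$ may depend on the regulator. The function $w$ decays exponentially, and $\|w\|_1\le1/2$. After reducing $\lambda$, we have $\int e^{\lambda t}w(t)dt\le3/4$. For $v=0$, (15) then yields $|\tilde e(t)|\le4Ce^{-\lambda t}\Delta$. By (14) and the $\zeta$-equation, the whole state difference satisfies an exponential bound proportional to $\Delta$.

Apply this to a noise-free solution from $\mathcal N$ and its shift by $T$. Its states at times $jT$ form a Cauchy sequence, and the limit defines a $T$-periodic solution in $\frac12\mathcal B$. The same estimate shows that this solution attracts $\mathcal N$. Since it lies in the interior of $\mathcal B$, it is also locally exponentially stable. Comparing a noisy solution with it and taking upper limits in (15) completes item 2).

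*Spectrum.* By (12), the $\ell$-th Fourier coefficient of $e_p$ is that of $q(t,x_p,e_p)$ multiplied by $(1-Q(i\ell\hat\omega))/(\sigma+i\ell\hat\omega)$. This factor vanishes for $|\ell|\le n$, and otherwise has modulus at most $2/((n+1)\hat\omega)$. Parseval's identity and $|q|\le\mathbf b$ complete item 1). ∎

## Appendix C. Proof of Theorem 3

Rescaling time preserves $\gamma$ and $V/W$, so let $W=1$. Write $\Omega=\{\omega_1,\dots,\omega_n\}$.

### C.1 Preliminaries

The first lemma says that a regulator of low order cannot concentrate its kernel on a sparse set of lags.

**Lemma 4.** *Let $I,J\subset[0,\infty)$ be bounded intervals with $\sup J\le\inf I$, and let $g$ be bounded and measurable. A regulator of order at most $N$ and gain $\gamma$ satisfies*
$$\Big|\int_I\int_Jh(t,s)g(t-s)\,ds\,dt\Big|\le(N+1)\,\gamma\,\sup_{s\in J}\int_I|g(t-s)|\,dt .$$

*Proof.* On complex $L_\infty(I)$, consider the operator
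$$\chi\mapsto\int_Jh(\cdot,s)\int_Ig(t-s)\chi(t)\,dt\,ds .$$
Its norm is at most $\gamma\sup_s\int_I|g(t-s)|dt$. By (4), it has the form $\sum_ka_k\Lambda_k$, where the $\Lambda_k$ are bounded linear functionals. The integral in the statement equals $\sum_k\Lambda_k(a_k)$, the trace of the matrix $(\Lambda_k(a_l))$. This matrix has size at most $N+1$. Its nonzero eigenvalues are eigenvalues of the operator, so their moduli are bounded by the norm. ∎

The second lemma identifies the constant $\eta$. Put
$$\beta=-\frac{\log\eta}\pi,\qquad\phi(\omega)=\beta\log\Big|\frac{1+\omega}{1-\omega}\Big|,\qquad F_*(\tau)=\int_0^1\cos(\omega\tau+\phi(\omega))\,d\omega .$$

**Lemma 5.** *We have*
$$F_*(0)-\sqrt V\,\|F_*\|_{L_2(0,\infty)}=\eta .$$
*Moreover, some real $h_*\in L_2(0,\infty)$ satisfies $\|h_*\|_2^2=V$ and $|1-\hat h_*|=\eta$ almost everywhere on $(-1,1)$.*

*Proof.* For $\operatorname{Re}s>0$, let
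$$\Sigma(s)=\exp\Big(-\beta\int_{-1}^1\frac{d\omega}{s-i\omega}\Big).$$
The integral has real part in $[0,\pi]$, so $\Sigma$ and $1/\Sigma$ are bounded. At infinity, $\Sigma(s)=1-2\beta/s+O(|s|^{-2})$. Hence $1-\Sigma$ and $1/\Sigma-1$ belong to the Hardy space $H_2$. Let $h_*$ be the inverse Laplace transform of $1-\Sigma$.

The boundary value $\Sigma(i\omega)$ is $\eta e^{i\phi(\omega)}$ for $|\omega|<1$, and $e^{i\phi(\omega)}$ for $|\omega|>1$. On the imaginary axis, therefore,
$$(1-\Sigma)+\overline{(1/\Sigma-1)}=(\eta^{-1}-\eta)\,e^{i\phi}\,\mathbf 1_{(-1,1)} .$$
The second term on the left is the Fourier transform of a function supported on negative times. The Fourier transform of $F_*$, taken on all of $\mathbb R$, is $\pi e^{i\phi}\mathbf 1_{(-1,1)}$. Thus
$$h_*=c_*F_*\ \text{ on }(0,\infty),\qquad c_*=(\eta^{-1}-\eta)/\pi .$$
The initial value theorem gives $c_*F_*(0)=2\beta$. Parseval's identity gives
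$$\int_0^\infty h_*F_*=\frac12\int_{-1}^1(1-\eta e^{-i\phi})e^{i\phi}\,d\omega=F_*(0)-\eta .$$
Multiplying by $c_*$ and using (9), we find $\|h_*\|_2^2=2\beta-(1-\eta^2)/\pi=V$. Since $h_*$ is a positive multiple of $F_*$, the integral above also equals $\sqrt V\|F_*\|_{L_2(0,\infty)}$. ∎

### C.2 Proof of Item 1)

Let $n\ge2$ and $\theta=\sqrt{\log(n^2N)/n}$, so that $\theta\ge n^{-1/2}$. If $\theta\ge1$, the claim follows from $\gamma\ge1$. Assume $\theta<1$, and put
$$\lambda=2\theta,\qquad\tau_0=n^{3/4},\qquad\theta'=\theta+10/\tau_0,\qquad L=2^{10n}.$$
Define
$$F(\tau)=\frac1n\sum_{j=1}^n\cos(\omega_j\tau+\phi(\omega_j)),\qquad G(\tau)=2e^{-\lambda n\theta'}\cosh(\lambda nF(\tau)).$$
Let $g(\tau)=F(\tau)$ if $\tau>\tau_0$ and $|F(\tau)|>\theta'$, and let $g(\tau)=0$ otherwise. Then $|g|\le G\,\mathbf 1_{\tau>\tau_0}$.

*Step 1: a deterministic inequality.* Fix an admissible regulator with finite gain. Using Cauchy–Schwarz on the lags up to $\tau_0$, we have for every $t$
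$$\int_0^th(t,s)F(t-s)\,ds\le\sqrt V\|F\|_{L_2(0,\tau_0)}+\gamma\theta'+\int_0^th(t,s)g(t-s)\,ds .$$
The left side tends to $F(0)$ by Lemma 1. Average this inequality over $t\in I=[t_0,t_0+L]$.

Up to a null set, the region $\{(t,s):t\in I,\ 0\le s\le t\}$ is the disjoint union of the rectangle $I\times[0,t_0]$ and of one square for each dyadic subinterval of $I$. In that square, $s$ lies in the left half of the subinterval and $t$ in the right half. There are $L2^{-j}$ subintervals of length $2^j$, and on their squares $0\le t-s\le2^j$. Those with $j\le0$ contribute nothing.

Apply Lemma 4 to each piece and let $t_0\to\infty$. This gives
$$F(0)-\sqrt V\|F\|_{L_2(0,\tau_0)}\le\gamma\,\big[\theta'+(N+1)(\Delta_1+\Delta_2)\big], \tag{16}$$
where
$$\Delta_1=\sum_{j=1}^{10n}2^{-j}\int_0^{2^j}G(\tau)\mathbf 1_{\tau>\tau_0}\,d\tau$$
and $\Delta_2$ is any upper bound for $\sup_a\frac1L\int_a^{a+L}G$. These two quantities do not depend on the regulator.

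*Step 2: estimate of $\Delta_1$.* We use the expansion
$$e^{\lambda\cos\vartheta}=\sum_{k\in\mathbb Z}I_ke^{ik\vartheta},\qquad I_k\ge0,\qquad\sum_kI_k=e^\lambda,\qquad I_0\le e^{\lambda^2/4},$$
in which $I_k=I_k(\lambda)$ are the modified Bessel functions.

For $\tau>0$, the map $\omega\mapsto\omega\tau+\phi(\omega)$ is convex on $(0,1)$, has derivative at least $\tau$, and has range $(0,\infty)$. Hence $\Theta=\omega_1\tau+\phi(\omega_1)$ has a nonincreasing density bounded by $1/\tau$. Modulo $2\pi$, its density is therefore at most $1/(2\pi)+1/\tau$. Apply this to the nonnegative function $e^{\pm\lambda\cos\vartheta}-e^{-\lambda}$. Since $\lambda\le2$,
$$\mathbb E\,e^{\pm\lambda\cos\Theta}\le I_0+\frac{2\pi}\tau(I_0-e^{-\lambda})\le e^{\lambda^2/4}\Big(1+\frac{3\pi\lambda}\tau\Big)\le e^{\lambda^2/4+10\lambda/\tau}.$$
By independence, $\mathbb EG(\tau)\le2e^{-n\theta^2}$ for $\tau\ge\tau_0$. Thus $\mathbb E\Delta_1\le20n\,e^{-n\theta^2}$.

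*Step 3: estimate of $\Delta_2$.* Write $\boldsymbol\omega=(\omega_1,\dots,\omega_n)$. Expanding $e^{\pm\lambda nF}$ and integrating term by term, we may take
$$\Delta_2=2e^{-\lambda n\theta'}\sum_{k\in\mathbb Z^n}\Big(\prod_jI_{k_j}\Big)\min\Big\{1,\frac2{L|k\cdot\boldsymbol\omega|}\Big\}.$$
For $k\ne0$, the variable $k\cdot\boldsymbol\omega$ has density at most one. Splitting at $|k\cdot\boldsymbol\omega|=L^{-1/2}$ shows that the minimum has expectation at most $4L^{-1/2}$. Therefore
$$\mathbb E\Delta_2\le2e^{-2n\theta^2}\big(e^{n\theta^2}+4e^{2n}32^{-n}\big)\le4e^{-n\theta^2}.$$

*Step 4: conclusion.* Since $e^{-n\theta^2}=1/(n^2N)$, the expectation of $(N+1)(\Delta_1+\Delta_2)$ is at most $48/n$. With probability at least $1-48n^{-1/4}$, the bracket in (16) is thus at most
$$\theta+11n^{-3/4}\le\theta\,(1+11n^{-1/4}).$$
Also $\mathbb EF=F_*$ and $\operatorname{Var}F(\tau)\le1/n$. Hence $F(0)\to F_*(0)$ in probability, and
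$$\mathbb E\|F-F_*\|_{L_2(0,\tau_0)}^2\le n^{-1/4}.$$
By Lemma 5, the left side of (16) exceeds $\eta-\epsilon/2$ with probability tending to one. This proves item 1).

All the random quantities in (16) are continuous in $\boldsymbol\omega\in(0,1)^n$. The conclusion therefore holds on an open set whose measure tends to one, as stated in Section 3.3. ∎

### C.3 Proof of Item 2)

We build a rational kernel $h=h_0+h_1+h_2$. The first term spends the available bandwidth. The second interpolates approximately at the frequencies, using long lags. The third makes the interpolation exact.

*Step 1: the fixed part.* Rational kernels are dense in real $L_2(0,\infty)$, since they include the Laguerre functions. Adding a multiple of $\varepsilon e^{-\varepsilon t}$ adjusts the integral of a kernel at arbitrarily small $L_2$ cost. By approximating a slightly reduced multiple of $h_*$, we obtain a rational kernel $h_0$, independent of $n$, such that
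$$\hat h_0(0)=1,\qquad\|h_0\|_2^2<V,\qquad\eta_0:=\Big(\int_0^1|S|^2\Big)^{1/2}<\eta+\epsilon,$$
where $S=1-\hat h_0$. We have $\eta_0>0$, because $S$ is a nonzero rational function.

Fix $\delta\in(0,1/4)$ with $\eta_0(1-4\delta)^{-1/2}<\eta+\epsilon$. In this subsection, put
$$L=N^{1-\delta},\qquad Z=N^{1-2\delta},\qquad m=N^{\delta/4},\qquad\lambda=\frac2{\eta_0}\sqrt{\frac{(1-4\delta)\log N}n}.$$
The assumptions give $\lambda\to0$ and $n=N^{o(1)}$. Call a quantity *negligible* if it is $O(N^{-c})$ for some fixed $c>0$. It remains negligible after multiplication by $1/\lambda$ or by a fixed power of $n$. We take $n$ large enough that $\lambda\max_{[0,1]}|S|\le1/2$.

*Step 2: truncated Riesz products.* Define
$$\xi_j(t)=\operatorname{Re}\big(S(\omega_j)e^{i\omega_jt}\big),\qquad P_\pm(t)=\min\Big\{Z,\ \prod_{j=1}^n(1\pm\lambda\xi_j(t))\Big\},\qquad g=\frac{P_+-P_-}{\lambda L}\,\mathbf 1_{[2L,3L]} .$$
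The norm $\|g\|_\infty\le Z/(\lambda L)$ is negligible. We claim that, with probability tending to one and up to negligible errors,
$$\|g\|_1\le2/\lambda,\qquad\hat g(0)=0,\qquad\hat g(\omega_j)=S(\omega_j)\quad(1\le j\le n). \tag{17}$$

Since $S$ is smooth on $[0,1]$, integration by parts gives, for $t,t'\in[2L,3L]$,
$$\mathbb E\xi_j(t)=O(1/L),\qquad\mathbb E\xi_j(t)^2=\eta_0^2/2+O(1/L),$$
$$\mathbb E\,\xi_j(t)\xi_j(t')=O(1/m)\quad\text{if }|t-t'|\ge m .$$
Fix an index $j$ and a sign, and condition on $\omega_j$. Put
$$w=1\pm\lambda\xi_j,\qquad R=\prod_{k\ne j}(1\pm\lambda\xi_k),\qquad Y=\min\{R,\ Z/w\}.$$
Then $P_\pm=wY$ and $0\le Y\le\min\{R,2Z\}$. Independence gives $\mathbb ER(t)=1+O(n/L)$, and $\mathbb ER(t)R(t')=1+O(n/m)$ if $|t-t'|\ge m$.

Taylor's formula for $(1+x)^{1+\delta}$ gives
$$\log\mathbb ER(t)^{1+\delta}\le\frac{\delta(1+\delta)}4\,n\lambda^2\eta_0^2+O(n\lambda^3+n/L)\le\big(\delta(1-3\delta)+o(1)\big)\log N .$$
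Consequently,
$$0\le\mathbb E(R-Y)\le\mathbb E\big[R\,\mathbf 1_{R>Z/2}\big]\le(Z/2)^{-\delta}\,\mathbb ER^{1+\delta}\le N^{-\delta^2+o(1)} .$$
So $\mathbb EY(t)-1$ is negligible, uniformly in $t$ and $\omega_j$.

Since $Y\le R$, it follows that $\mathbb E(Y(t)-1)(Y(t')-1)$ is bounded above by a negligible quantity when $|t-t'|\ge m$. For the other pairs it is at most $O(Z)$, because $Y\le2Z$. Those pairs form a fraction at most $2m/L$ of the square, and $Zm/L=N^{-3\delta/4}$. Hence
$$\mathbb E\,\Big|\frac1L\int_{2L}^{3L}(Y-1)\chi\,dt\Big|^2\quad\text{is negligible}$$
for any function $0\le\chi\le2$ determined by $\omega_j$. Splitting real and imaginary parts into positive and negative parts extends this to complex $\chi$ with $|\chi|\le2$.

Take $\chi=w$ and $\chi=we^{-i\omega_jt}$. Their averages over $[2L,3L]$ are $1$ and $\pm\lambda S(\omega_j)/2$, up to $O(1/(L\omega_j))$. With probability at least $1-1/n$, all the $\omega_j$ exceed $n^{-2}$. Chebyshev's inequality and a union bound now show that, with probability tending to one and up to negligible errors,
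$$\frac1L\int_{2L}^{3L}P_\pm\,dt=1,\qquad\frac1L\int_{2L}^{3L}P_\pm e^{-i\omega_jt}\,dt=\pm\frac\lambda2S(\omega_j)$$
for all $j$ and both signs. This proves (17). We work on this event from now on.

*Step 3: rational approximation.* Let $\varphi(t)=(1-\cos mt)/(\pi mt^2)$ be the Fejér probability density, so that $\hat\varphi(\omega)=\max\{0,1-|\omega|/m\}$. Put
$$g_1=\varphi*g,\qquad T_1=Lm^2,\qquad E(t)=e^{-t/(Lm)}\mathbf 1_{t\ge0},\qquad h_1(t)=E(t)\sum_{k\in\mathbb Z}g_1(t-kT_1).$$
The periodic sum has Fourier coefficients $\hat g_1(2\pi k/T_1)/T_1$. At most $mT_1/\pi+1$ of them are nonzero. Hence $h_1$ is a rational kernel of degree at most $Lm^3=N^{1-\delta/4}$.

Next,
$$\|h_1-g_1\|_{L_1(\mathbb R)}\le\int|g_1(t)|\Big[\,|1-E(t)|+\sum_{k\ne0}E(t+kT_1)\Big]dt .$$
The bracket is $O(1/m)$ on $[L,4L]$, and at most $3$ everywhere. The integral of $|g_1|$ outside $[L,4L]$ is at most $4\|g\|_1/(\pi mL)$. Thus $\|h_1-g_1\|_1=O(\|g\|_1/m)$, which is negligible.

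We also have $\|g_1\|_1\le\|g\|_1$, and $|\hat g_1-\hat g|\le\|g\|_1/m$ on $[0,1]$. Therefore $h_1$ satisfies (17), again up to negligible errors.

The translates of $g$ by multiples of $T_1$ have disjoint supports, so $\|h_1\|_\infty\le\|g\|_\infty$. It follows that $\|h_1\|_2^2\le\|g\|_\infty\|h_1\|_1$ is negligible.

*Step 4: exact interpolation.* The $2n+1$ residuals
$$1-\hat h_0(\nu)-\hat h_1(\nu),\qquad\nu\in\{0,\pm\omega_1,\dots,\pm\omega_n\},$$
are negligible. Lemma 3 provides a rational kernel $h_2$ of degree $2n+1$ whose transform takes these values, with $\|h_2\|_1\le1$ and $\|h_2\|_2\le1/n$.

For large $n$, the kernel $h=h_0+h_1+h_2$ has degree at most $O(1)+N^{1-\delta/4}+2n+1\le N$. It satisfies $\hat h=1$ on $\{0\}\cup\Omega$ and $\|h\|_2^2\le V$. Since $n/\log N\to\infty$,
$$\|h\|_1\le\frac2\lambda+O(1)\le(\eta+\epsilon)\sqrt{\frac n{\log N}} .$$
Lemma 2 gives the required regulator. ∎

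### C.4 Proof of Item 3)

Almost surely, the frequencies are rationally independent. The polynomial
$$P(t)=2\prod_{j=1}^n(1+\cos\omega_jt)-1$$
then has $3^n$ distinct frequencies, and its coefficients at $0$ and $\pm\omega_j$ equal one. The product is nonnegative with mean one, so $\mathcal M|P|\le3$. Lemmas 3 and 2 give regulators of order $3^n-1$ whose bandwidths tend to zero and whose gains tend to $\mathcal M|P|$. ∎
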